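\documentclass[onecolumn,amsmath,amssymb,aps,pre]{revtex4-2}
\usepackage{bm}
\newtheorem{result}{Analytical result}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{Bias without imbalance: spontaneous symmetry breaking in the Teacher-Mixture model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bias in a trained classifier is normally blamed on an asymmetry between the groups in the data. We ask whether it can appear when there is none. In the Teacher-Mixture model, two equally large groups with different labelling rules admit a whole arc of equally accurate linear classifiers, from a fair compromise to a rule that serves one group only. We determine which of them is chosen by minimising the number of training mistakes. For many samples per dimension and weak imbalance, we prove that the choice maximises an explicit potential, with one term each for sampling noise, overfitting, relative representation and group-label correlation. The overfitting term favours the fair classifier, so more data can destroy fairness. In an exactly symmetric geometry, an accuracy gap opens at a critical dataset size that we give in closed form. Without group-label correlation, fairness survives until the sample size reaches the fourth power of the dimension. Beyond that, each group's share of the errors follows the arcsine law. Finally, we show that appending pure-noise features restores fairness, while tuning a convex learner by validation accuracy brings the arcsine law back.
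\end{abstract}

\maketitle

\section*{Introduction}

When a classifier serves one sub-population worse than another, the first remedies considered are to balance the dataset and to enlarge it. Solvable models explain why the first can fall short. In the Teacher-Mixture (T-M) model of Sarao Mannelli, Gerace, Rostamzadeh and Saglietti \cite{tm}, equally large groups can still be treated unequally because their geometries differ. Later work traced such effects through stochastic gradient descent \cite{jain} and ridge regression \cite{subra}. All these analyses use convex losses, and in all of them the bias is inherited from a difference between the groups. In particular, Ref.~\cite{tm} finds equal accuracies for two groups that are mirror images of each other. This leaves a basic question: \textit{if nothing in the data distribution favours either group, must a learner that maximises accuracy end up fair?}

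We show that it need not, and that the amount of data decides the outcome. It is known that equally accurate models can treat people differently \cite{marx,black}, and that sampling variance affects fairness assessments \cite{cooper}. Feffer, Heidari and Lipton \cite{feffer} studied how averages and medians of two linear rules divide the disputed cases. These works do not say which of the equally accurate models is returned by minimising the training error.

That minimiser is Manski's maximum score estimator \cite{manski}. When the best classifier is unique, its limit law is known in fixed dimension \cite{kp}, and Ref.~\cite{mbr} obtains its rate in growing dimension up to a logarithm. For non-convex losses in the proportional regime, Montanari and Zhou \cite{mz} study algorithmic thresholds and give a replica conjecture for the global optimum. Our problem has a continuum of best classifiers, and rates cannot choose among them. We need the exact leading term of the training error, uniformly over that continuum. We obtain it by comparison with a particle in a high-dimensional random potential \cite{fs,klim}, using the ground-state formula of Chen and Sen \cite{cs}. Fluctuations then lift the degeneracy, as in the ``order by disorder'' of frustrated magnets \cite{villain}.

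Sec.~\ref{sec:model} defines the problem and states the selection principle. Sec.~\ref{sec:sources} derives from it an arcsine law and a symmetry-breaking transition. Sec.~\ref{sec:mit} turns to mitigation. All results are proved in the appendices, without the replica method.

\section{Modelling a balanced disagreement}\label{sec:model}

Suppose a treatment works under somewhat different conditions in two equally large groups of patients, and a single rule must decide who receives it. Where the two conditions agree, the decision is clear. Where they disagree, either decision is right for one group and wrong for the other. Overall accuracy is then indifferent to how the disputed cases are divided, although fairness depends entirely on that division.

\textbf{Formal definition.} We use the T-M model of Ref.~\cite{tm}, with its vectors rescaled to unit length. There are $n$ independent samples in dimension $d\ge4$, and $\alpha=n/d$. A sample belongs to group $c=+$ with probability $\rho=(1+\delta)/2$ and to group $c=-$ otherwise. Its input and label are
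\begin{equation}
\bm x\sim\mathcal N(c\,\bm a,\Delta_c\mathbb I),\qquad y=\sign(\bm w_c\cdot\bm x+b_T^c).
\end{equation}
The shift $\bm a$ and the teachers $\bm w_\pm$ are unit vectors. The group-label correlations are $m_T^c=\bm w_c\cdot\bm a$, and the rule similarity is $q_T=\bm w_+\cdot\bm w_-=\cos\theta$.

A student is a classifier $f(\bm x)=\sign(\bm w\cdot\bm x+b)$. We write $M(f)$ for its number of training mistakes and $\epsilon_\pm(f)$ for its test errors on the two groups. As in Ref.~\cite{tm}, the disparate impact is $DI=(1-\epsilon_+)/(1-\epsilon_-)$. We study students that minimise $M$.

For $t\in[0,\theta]$, let $\bm e(t)$ be the unit vector in the plane of the teachers at angle $t_-=t$ from $\bm w_-$ and $t_+=\theta-t$ from $\bm w_+$.

\begin{remark}
If $\delta=m_T^\pm=b_T^\pm=0$, the student $\sign(\bm e(t)\cdot\bm x)$ has errors $\epsilon_\pm=t_\pm/\pi$. Its overall error is $\theta/2\pi$ for every $t$, but only $t=\theta/2$ is fair.
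\end{remark}

\paragraph*{Analysis at large dataset size.}
We fix $q_T\in(0,1)$ and $\Delta_\pm>0$. The other parameters may depend on $n$. We take $(m_T^\pm,b_T^\pm)$ to be $\mu\geq0$ times a fixed vector, and assume throughout that
\begin{equation}\label{eq:regime}
\alpha\to\infty,\qquad\delta\to0,\qquad\mu\to0 .
\end{equation}
The dimension may stay bounded or grow at any rate $o(n)$. Define
\begin{gather}
h(t)=\frac{\sin t_+\sin t_-}{\sin\theta},\qquad G(t)=\frac94\left(\frac{h(t)}{2\pi}\right)^{1/3},\\
\tau_c=\frac{c\,m_T^c+b_T^c}{\sqrt{\Delta_c}},\qquad
a(t)=\bm a\cdot\bm e(t)=\frac{m_T^+\sin t_-+m_T^-\sin t_+}{\sin\theta},\qquad
L(t)=2a(t)-\sum_c\frac{c\sqrt{\Delta_c}\,\tau_c}{\cos t_c},\\
\mu^2U(t)=\frac1{4\pi}\left[\sum_c\tau_c^2\tan t_c-\frac{L(t)^2}{4h(t)+\sum_c\Delta_c\tan t_c}\right].\label{eq:U}
\end{gather}
The functions $G$ and $U$ are continuous and do not depend on $n$. Four small quantities compete, and we call their total
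\begin{equation}
r^2=n^{-1/2}+\alpha^{-2/3}+|\delta|+\mu^2 .
\end{equation}

\begin{result}[Selection principle]\label{res:main}
Suppose that $(n^{-1/2},\alpha^{-2/3},\delta,\mu^2)/r^2\to(\lambda_1,\lambda_2,\lambda_3,\lambda_4)$. With $B$ a standard Brownian motion, set
\begin{equation}\label{eq:Psi}
\Psi(t)=\lambda_1\frac{B(t)}{\sqrt\pi}+\lambda_2G(t)+\lambda_3\frac t\pi+\lambda_4U(t),\qquad0\le t\le\theta .
\end{equation}
Let $\hat f$ be any student with $M(\hat f)\le\min M+o_P(nr^2)$. Then every limit in law of $(\epsilon_+(\hat f),\epsilon_-(\hat f))$ has the form
\[
\left(\frac{\theta-T}\pi,\ \frac T\pi\right),\qquad T\in\operatorname*{argmax}\Psi .
\]
If $\lambda_1>0$, the maximiser is almost surely unique. Whenever it is unique, the whole sequence converges.
\end{result}

The four terms describe sampling noise, overfitting, relative representation and the label offsets. The second is the least obvious. A student can tilt out of the plane of the teachers by a small distance $s$, in any of roughly $d$ directions. By choosing the direction that best fits the disputed samples, it lowers its training error by $\kappa\sqrt{s/\alpha}$, where
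\[
\kappa=(27/2)^{1/4}/\sqrt\pi .
\]
The tilt costs $s^2/(4\pi h(t))$ in test error. Optimising over $s$ gives the net gain $\alpha^{-2/3}G(t)$.

\begin{remark}\label{rem:G}
Since $2h(t)\sin\theta=\cos(2t-\theta)-\cos\theta$, the function $G$ is strictly concave with its maximum at $\theta/2$. Overfitting is cheapest at the fair classifier and pulls the student towards it. This pull weakens as the dataset grows.
\end{remark}

\section{Investigating the selection of bias}\label{sec:sources}

We now set each of the other three terms against overfitting. The computations are in Appendix~\ref{app:explore}.

\subsection{Sampling noise.}
Take equal representation, balanced labels and no group-label correlation. The variances are arbitrary.

\begin{result}[Arcsine law]\label{res:arcsine}
Let $\delta=\mu=0$.
\begin{enumerate}
\item If $d\ll n\ll d^4$, then $DI\to1$ in probability.
\item If $n/d^4\to\ell\in(0,\infty)$, then $T$ is the maximiser of $B(t)/\sqrt\pi+\ell^{-1/6}G(t)$.
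\item If $n\gg d^4$, then for $0\le x\le1$,
\[
\PP\left(\frac{\epsilon_-}{\epsilon_++\epsilon_-}\le x\right)\to\frac2\pi\arcsin\sqrt x .
\]
\end{enumerate}
\end{result}

The arcsine density is smallest at $1/2$ and diverges at $0$ and $1$. With unlimited balanced data, an even division of the errors is therefore the least likely one. For $\theta>\pi/5$, the 80\% rule fails for one group or the other with limiting probability $\frac4\pi\arcsin\sqrt{(5\theta-\pi)/(9\theta)}$. This is about $0.625$ at $q_T=1/2$.

\subsection{Group-label correlation.}
Sampling noise needs a very large dataset to prevail. A group-label correlation breaks the symmetry much earlier. Consider the \emph{mirror geometry}
\begin{equation}\label{eq:mirror}
\rho=\tfrac12,\qquad\Delta_\pm=\Delta,\qquad m_T^\pm=m_T\ne0,\qquad b_T^\pm=0 ,
\end{equation}
which is the balanced case of Fig.~3 in Ref.~\cite{tm}. Let $\Pi$ be the reflection that exchanges the teachers. It fixes $\bm a$, so the map $(\bm x,y,c)\mapsto(-\Pi\bm x,-y,-c)$ preserves the data distribution and exchanges the groups.

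\begin{result}[Symmetry-breaking transition]\label{res:ssb}
In the mirror geometry, let $m_T\to0$, $d\ll n\ll d^4$ and $\alpha/\alpha_c\to\ell\in[0,\infty]$, where
\begin{equation}\label{eq:ac}
\alpha_c=\frac{3\sqrt6\,\pi}{8}\,\frac{\Delta^{3/2}}{|m_T|^3}\left(\frac{1+q_T}{1-q_T}\right)^2 .
\end{equation}
If $\ell>1$, there is $\eta>0$ such that $\PP(|DI-1|>\eta)\to1$.

For $\Delta\ge1/2$ the threshold is sharp: $DI\to1$ in probability when $\ell\le1$, and the limiting gap $|\epsilon_+-\epsilon_-|$ is of order $\sqrt{\ell-1}$ as $\ell\downarrow1$.
\end{result}

If ties are broken symmetrically, the two groups are equally likely to be the disadvantaged one. The accuracy gap then averages to zero over training runs, although each run is biased with probability tending to one.

The result holds along every admissible sequence. By a diagonal argument, it also holds when one first takes the proportional limit $d\to\infty$ at fixed $\alpha$, as in Ref.~\cite{tm}, and then lets $m_T\to0$. For scale, $\Delta=0.5$ and $m_T=q_T=0.2$ give $\alpha_c\approx290$.

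\begin{remark}\label{rem:any}
The instability does not require a weak correlation. For every $m_T\neq0$ in Eq.~\eqref{eq:mirror}, some student has lower test error than all mirror-invariant students. The intercept $b$ is responsible: it gives a first-order improvement at every interior point of the arc except the fair one.
\end{remark}

\subsection{Relative representation.}
Let $\mu=0$, $n\ll d^4$ and $\delta\alpha^{2/3}\to\ell$. For finite $\ell$, Analytical result~\ref{res:main} shows that $T$ is the unique solution of $\pi G'(T)=-\ell$. For $\ell=\pm\infty$, it is the endpoint belonging to the larger group, whose error tends to zero. An excess of order $\alpha^{-2/3}$ in representation thus produces a bias of order one.

\section{Mitigation strategies}\label{sec:mit}

\paragraph*{Noise features.}
Remark~\ref{rem:G} suggests a remedy that needs no group labels: give the student more room to overfit. Suppose $\Delta_+=\Delta_-=\Delta$. Append independent $\mathcal N(0,\Delta)$ coordinates to every training and test input until the dimension is $d'$. The padded data follow the T-M model in dimension $d'$, with all other parameters unchanged. Analytical result~\ref{res:main} with $\lambda_2=1$ gives the following.

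\begin{result}
If $n^{1/4}+n|\delta|^{3/2}+n\mu^3\ll d'\ll n$, then the minimiser of the training mistakes on the padded data satisfies $\epsilon_\pm\to\theta/2\pi$ in probability. It is asymptotically fair and loses no accuracy in the limit.
\end{result}

\paragraph*{Loss reweighing tuned by validation.}
Exact minimisation of $M$ is rarely attempted, but hyper-parameters are routinely chosen by counting mistakes. The group weight in the reweighing scheme of Ref.~\cite{tm} moves a convex learner along our arc, so tuning it meets the same degeneracy.

Let $\delta=\mu=0$ and $\Delta_\pm=\Delta$. Fix $\lambda>0$ and equally spaced angles $0<t_0<\dots<t_K<\theta$. Student $j$ has no intercept and minimises
\begin{equation}\label{eq:logit}
\frac1n\sum_{i=1}^n\omega_{c_i}\log\left(1+e^{-y_i\bm w\cdot\bm x_i}\right)+\frac\lambda2|\bm w|^2,\qquad
\omega_+=1-\omega_-=\frac{\sin t_j}{\sin t_j+\sin(\theta-t_j)} .
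\end{equation}

\begin{result}\label{res:val}
The errors $(\epsilon_+,\epsilon_-)$ of student $j$ tend to $((\theta-t_j)/\pi,\,t_j/\pi)$. Let $\hat\jmath$ be a student with the fewest mistakes on $N$ fresh samples, where $1\ll N\ll\alpha^2$. Then $\hat\jmath$ obeys the discrete arcsine law,
\[
\PP(\hat\jmath=j)\to4^{-K}\binom{2j}{j}\binom{2K-2j}{K-j}.
\]
\end{result}

The two most extreme weights are the most likely to be selected. When the validation set is a fixed fraction of the data, the condition on $N$ reads $n\gg d^2$.

\section{Discussion}

A symmetric data distribution guarantees that neither group is favoured on average over training runs. It does not guarantee that any single trained classifier is fair. For the learner that minimises mistakes, fairness at moderate sample sizes comes from overfitting, and it is lost when enough data suppress the overfitting. The T-M model allows both the point of failure and the resulting bias to be computed exactly.

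The results have limits. They are asymptotic in the regime~\eqref{eq:regime}, and we have not estimated the corrections at a fixed value of $m_T$. For $\Delta<1/2$, Eq.~\eqref{eq:ac} is proved only to bound the transition from above, although Eq.~\eqref{eq:Psi} still determines it. The selection principle covers every near-minimiser of $M$, but we make no claim about how efficiently one can be found. Whether gradient descent on a smooth non-convex loss shows the same transition is a natural next question.

\appendix

\section{Symbols and notation}

Choose coordinates so that $\bm e(t)=(\cos t,\sin t,0,\dots,0)$, now for all $t\in(-\pi,\pi]$, and $\bm a=(a_1,a_2,a_3,0,\dots,0)$ with $a_3\geq0$. Then $a_1,a_2=O(\mu)$ and $a_3\to1$. Let $\bm x_\perp$ collect the last $d-3$ coordinates of $\bm x$. Every student with a non-zero component in the plane of the teachers can be written as
\[
f_{t,z}(\bm x)=\sign\big(\bm e(t)\cdot\bm x+mx_3+\bm u\cdot\bm x_\perp+b\big),\qquad z=(\bm u,m,b).
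\]

\begin{center}
\begin{tabular}{ll}
$\bar t$ & point of $[0,\theta]$ closest to $t$\\
$\epsilon=\rho\epsilon_++(1-\rho)\epsilon_-$ & overall test error\\
$\mathcal E=(\epsilon_++\epsilon_-)/2-\theta/2\pi$\quad{} & excess balanced error\\
$Z(f)=n\epsilon(f)-M(f)$ & centred training score, with $Z(t,z)=Z(f_{t,z})$\\
$S=nr^2$ & scale on which mistakes are compared\\
$\chi=\sqrt{d/(nr^3)}$ & at most $1$, and tends to $\lambda_2^{3/4}$\\
$\varphi,\ \Phi$ & standard normal density and distribution function
\end{tabular}
\end{center}

Positive constants $C,c_0,c_1$ do not depend on $n$ or $d$, and $n$ is always large. We repeatedly use
\begin{equation}\label{eq:scales}
r\to0,\qquad\mu\le r,\qquad\sqrt n\le S,\qquad d\le rS,\qquad\sqrt{nrd}=\chi S .
\end{equation}

\section{Proof of the selection principle}

We first expand the test error near the arc. We then compute the gain from overfitting, and finally compare the two. Besides Bernstein's inequality and Dudley's entropy bound, we use four known results.

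\textbf{(T1)} \cite{gg}. Consider differences $g$ of two indicators from a class of VC dimension $V$, with $\E g^2\le\sigma^2\le1$. For $n$ independent samples,
\[
\E\sup_g\Big|\sum_i(g_i-\E g)\Big|\le C\Big(\sigma\sqrt{nV\log(2/\sigma)}+V\log(2/\sigma)\Big).
\]
The mistake indicators have $V\le d+1$ for all students, and $V\le3$ for the students $f_{t,0}$.

\textbf{(T2)} \cite{kr}. Let $Y$ be the largest coordinate of a sum of $n$ independent centred vectors, whose entries are bounded by $2$ and have variance at most $\sigma^2$. Then
\[
\PP(|Y-\E Y|\ge x)\le2\exp\left(-\frac{x^2}{C(n\sigma^2+\E Y+x)}\right).
\]

\textbf{(T3)} \cite{sf}. Take two centred Gaussian vectors of length $k$ whose increment variances $\E(X_i-X_j)^2$ differ by at most $\gamma$. Their expected maxima differ by at most $\sqrt{\gamma\log k}$.

\textbf{(T4)} \cite[Theorem 1]{cs}. Let $\xi$ be a non-zero polynomial with non-negative coefficients and $\xi(0)=0$. Let $H$ be the centred Gaussian field on the unit sphere of $\mathbb R^N$ with covariance $\xi(\bm u\cdot\bm u')$. Then
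\[
\lim_{N\to\infty}\frac{\E\max H}{\sqrt N}=\min_\zeta\frac12\left[\xi'(0)\zeta(0)+\int_0^1\Big(\xi''\zeta+\frac1\zeta\Big)dq\right],
\]
where $\zeta$ ranges over continuous, positive, concave, non-increasing functions on $[0,1]$. In the notation of Ref.~\cite{cs}, $\zeta(q)=L-\int_0^q\alpha$. The linear part of $H$ acts as their external field, because its normalised length converges and the rest of $H$ is independent and rotation invariant.

\subsection*{Test error near the arc}

Let $\tau_c^*=\lim\tau_c/r$ and $a^*(t)=\lim a(t)/r$. For $t\in[0,\theta]$ define
\begin{equation}\label{eq:Q}
Q(t,s,m,b)=\frac1{4\pi}\sum_c\Big[(s^2+m^2+\nu_c^2)\cot t_c-\tau_c^{*2}\tan t_c\Big],\qquad
\nu_c=\frac{c\,(a^*(t)+m)+b}{\sqrt{\Delta_c}}-\frac{\tau_c^*}{\cos t_c},
\end{equation}
with the conventions $\cot0=\infty$ and $0\cdot\infty=0$.

\begin{lemma}\label{lem:valley}
(a) Every student with $\mathcal E\le c_0$ has the form $f_{t,z}$ and satisfies $\mathcal E\ge c_1(|t-\bar t|+|z|^2)-C\mu^2$.

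(b) Let $t_n\to t\in[0,\theta]$ and $(|\bm u_n|,m_n,b_n)/r\to(s,m,b)$. Then $\epsilon_c(f_{t_n,z_n})\to t_c/\pi$ and $\liminf\mathcal E(f_{t_n,z_n})/r^2\ge Q(t,s,m,b)$. If $0<t<\theta$, then $\mathcal E/r^2\to Q$.
\end{lemma}

\emph{Proof.} Let $g,g'$ be standard Gaussians with correlation $\cos\psi$, and put $F(\psi,\tau,\beta)=\PP[\sign(g+\tau)\ne\sign(g'+\beta)]$. Then $\epsilon_c=F(\psi_c,\tau_c,\beta_c)$, where $\psi_c$ is the angle between the student and $\bm w_c$, and $\beta_c$ is the student's standardised offset on group $c$. Conditioning on $g'=-\beta$ gives
\begin{equation}\label{eq:dF}
\partial_\beta F=\varphi(\beta)\left[2\Phi\Big(\frac{\beta\cos\psi-\tau}{\sin\psi}\Big)-1\right].
\end{equation}
So $F(\psi,0,\beta)$ moves monotonically from $\psi/\pi$ to $1/2$ as $|\beta|$ grows, and $F(\psi,\tau,\beta)\ge\min(\psi/\pi,1/2)-|\tau|$. For small $c_0$, the condition $\mathcal E\le c_0$ therefore excludes constant students and forces
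\[
\psi_++\psi_-\le\psi_0:=\tfrac12(\theta+\pi/2)<\pi/2 .
\]
The student is then some $f_{t,z}$. With $p=|\bm u|^2+m^2$,
\[
\cos\psi_c=\frac{\cos t_c}{\sqrt{1+p}},\qquad\beta_c=\frac{c\,(a(t)+ma_3)+b}{\sqrt{\Delta_c(1+p)}},
\]
so that $|t_c|\le\psi_0$ and $p\le\tan^2\psi_0$.

For $\psi\le\psi_0$, Eq.~\eqref{eq:dF} shows that $F$ is smallest at $\beta^\circ=\tau/\cos\psi$. There
\[
F(\psi,\tau,\beta^\circ)=\int\varphi(x-\beta^\circ)\,\Phi(-|x|\cot\psi)\,dx=\frac\psi\pi-\frac{\tau^2\tan\psi}{2\pi}+O(\tau^4),
\]
uniformly in $\psi$. Indeed, the integral is even in $\beta^\circ$, its second derivative at $0$ is $-\sin\psi\cos\psi/\pi$, and its fourth derivative is at most $\|\varphi^{(4)}\|_1$ in size. Since $|t_+|+|t_-|=\theta+2|t-\bar t|$, we obtain
\begin{equation}\label{eq:expand}
\mathcal E=\frac{|t-\bar t|}\pi+\frac1{4\pi}\sum_c\Big[2(\psi_c-|t_c|)+2\pi I_c-\tau_c^2\tan\psi_c\Big]+O(\mu^4),
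\end{equation}
where
\[
I_c=\int_{\beta_c^\circ}^{\beta_c}\varphi(x)\big[2\Phi((x-\beta_c^\circ)\cot\psi_c)-1\big]dx .
\]

The derivative of $2\psi_c$ in $p$ is $\cos t_c/[(1+p)\sqrt{\sin^2t_c+p}\,]$, which decreases in $p$. Hence
\begin{equation}\label{eq:angle}
\frac{p\cos t_c}{(1+p)\sqrt{\sin^2t_c+p}}\le2(\psi_c-|t_c|)\le p\,|\cot t_c| .
\end{equation}
The integral $I_c$ increases with $\cot\psi_c\geq\cot\psi_0$, so $I_c\ge\min(1,(\beta_c-\beta_c^\circ)^2)/C$. For small $c_0$ this forces $|\beta_c-\beta^\circ_c|\le1$. Finally, $2b=\sum_c\sqrt{\Delta_c(1+p)}\,\beta_c$ gives $b^2\le C(I_++I_-+\mu^2)$. This proves (a).

In (b), $\psi_c\to t_c$ and $(\beta_c-\beta_c^\circ)/r\to\nu_c$, so Eq.~\eqref{eq:expand} applies and $\epsilon_c\to t_c/\pi$. For any fixed $A$, linearising $\Phi$ gives
\[
2\pi I_c\ge(1-o(1))\min(A,\cot\psi_c)\,(\beta_c-\beta_c^\circ)^2,
\]
with asymptotic equality if $\cot\psi_c\le A$. Insert this and Eq.~\eqref{eq:angle} in Eq.~\eqref{eq:expand}, and let $A\to\infty$. \hfill$\square$

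\subsection*{Fluctuations of the training error}

\begin{lemma}\label{lem:modulus}
Let $r\le\eta\le R\le1/r$. Over all pairs with $|z|,|z'|\le Rr$ and $|t-t'|+|z-z'|\le\eta r$,
\[
\E\sup|Z(t,z)-Z(t',z')|\le CS\left(\chi\sqrt{\eta\log\frac{2R}\eta}+\sqrt{\eta r\log\frac2{\eta r}}+r^{1/3}\right).
\]
\end{lemma}

\emph{Proof.} Two students disagree with probability at most $C(|t-t'|+|z-z'|)$. To see this for $|t-t'|\le1$, condition on the group and on all components of $\bm x$ except the one along $\bm e((t+t')/2)$. The two students threshold that Gaussian component at points whose expected distance obeys the same bound.

Take nets of $\{(t,z):|z|\le Rr\}$ with mesh $\eta_jr$, where $\eta_j=2^{-j}\eta$, and stop at the first $\eta_j\le r$. There are $O(\log(1/r))$ levels, with log-cardinalities
\[
H_j\le C\left(d\log\frac{2R}{\eta_j}+\log\frac2{\eta_jr}\right)\le Cd\log\frac1r .
\]
Chain through these nets. By Bernstein's inequality, the largest link at level $j$ has expectation at most $C(\sqrt{n\eta_jrH_j}+H_j)$. By Eq.~\eqref{eq:scales}, the square roots sum to the first two terms of the claim, and the $H_j$ sum to at most $CSr\log^2(1/r)$. The remaining differences have $\sigma^2\le Cr^2$, so (T1) bounds them by $CS\sqrt{r\log(1/r)}$. \hfill$\square$

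\medskip
Let $\Lambda$ be L\'evy's Brownian field on $\mathbb R^N$. It is centred Gaussian, with $\Lambda(0)=0$ and $\E(\Lambda(\bm u)-\Lambda(\bm u'))^2=|\bm u-\bm u'|$.

\begin{lemma}\label{lem:gs}
$N^{-1/2}\,\E\max_{|\bm u|=1}\Lambda(\bm u)\to(27/2)^{1/4}$ as $N\to\infty$.
\end{lemma}

This is the value suggested by Proposition 2 of Ref.~\cite{cs}. That proposition does not apply directly, because the covariance of $\Lambda$ is not smooth.

\emph{Proof.} On the sphere, $\Lambda$ is a centred random constant plus a field with covariance $\xi(q)=(1-\sqrt{1-q})/\sqrt2$. The Taylor coefficients of $\xi$ are non-negative and summable. Let $\xi_k$ be its truncation at degree $k$. The discarded independent field has increment variances at most $\min(|\bm u-\bm u'|,4(\xi-\xi_k)(1))$. By Dudley's bound, its expected maximum is at most $\sqrt N$ times a quantity that vanishes as $k\to\infty$. It remains to find the limit of the values $P_k$ given by (T4) for $\xi_k$.

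Put $W(q)=\xi''(\max(q,2/3))$. The function $\xi'$ is convex and $\xi'(2/3)=\frac23\xi''(2/3)$. Thus $\xi'(q)\ge\int_0^qW$, with equality for $q\ge2/3$.

For the upper bound, $W^{-1/2}$ is concave, non-increasing and constant on $[0,2/3]$. Use $\zeta=W^{-1/2}+\eta$ and let $\eta\downarrow0$. Since $\xi_k''\le\xi''$, this gives $P_k\le\int_0^1\sqrt W$.

For the lower bound, fix $\eta>0$. For large $k$ we have $\xi_k'(q)\ge(1-\eta)\int_0^qW$ on $[0,1-\eta]$. Every admissible $\zeta$ is positive and non-increasing, so
\[
\xi_k'(0)\zeta(0)+\int_0^1\xi_k''\zeta\ge(1-\eta)\int_0^{1-\eta}W\zeta .
\]
The arithmetic-geometric mean inequality gives $P_k\ge\sqrt{1-\eta}\int_0^{1-\eta}\sqrt W$.

Hence $P_k\to\int_0^1\sqrt W$. Since $\sqrt{\xi''(q)}=2^{-5/4}(1-q)^{-3/4}$, this integral equals $2^{-1/4}3^{3/4}$. \hfill$\square$

\begin{lemma}\label{lem:gain}
Fix $R\geq1$. Uniformly over all $t$, $0\le s\le R$ and $|m|,|b|\le Rr$,
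\[
\max_{|\bm u|=rs}\big[Z(t,z)-Z(t,0)\big]=\kappa\lambda_2^{3/4}\sqrt s\,S+o_P(S).
\]
\end{lemma}

\emph{Proof.} If $\lambda_2=0$, this follows from Lemma~\ref{lem:modulus}. Suppose $\lambda_2>0$. Then $d=\chi^2nr^3\ge\chi^2n^{1/4}\to\infty$. Constants may now depend on $R$.

\emph{Discretisation.} Fix $\eta\in(0,1)$. Restrict $t/r$, $s$, $m/r$ and $b/r$ to a grid of mesh $\eta$, which has $O(1/r)$ points. Restrict the direction of $\bm u$ to an $\eta$-net $\mathcal U$ of the sphere, with $\log|\mathcal U|\le d\log(3/\eta)$. By Lemma~\ref{lem:modulus}, the expected uniform error is at most $S\,(C\sqrt{\eta\log(2/\eta)}+o(1))$. At each grid point we must evaluate
\[
Y=\max_{\bm v\in\mathcal U}\sum_{i=1}^nX_i(\bm v),
\]
where $X_i(\bm v)$ is the contribution of sample $i$ to $Z(t,(rs\bm v,m,b))-Z(t,0)$. These variables are centred and bounded by $2$, with variance at most $Cr$.

\emph{Concentration.} Lemma~\ref{lem:modulus} gives $\E Y\le CS\le Cnr$, and $S^2/(nr)=nr^3\ge1/r$. By (T2), $\PP(|Y-\E Y|\ge\eta S)\le2e^{-\eta^2/(Cr)}$. A union bound lets us replace $Y$ by $\E Y$ at all grid points.

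\emph{Gaussian replacement.} We use Lindeberg's method with a smoothed maximum \cite{inv}. Replace the maximum by $\gamma^{-1}\log\sum_{\bm v}\exp(\gamma\sum_iX_i(\bm v))$, with $\gamma=r^{2/3}$, at a cost of at most $\gamma^{-1}\log|\mathcal U|$. Then replace the vectors $X_i$, one at a time, by centred Gaussian vectors with the same covariance.

Given the other summands, adding a vector $X$ changes the smoothed maximum by $\gamma^{-1}\log\langle e^{\gamma X}\rangle$. Here $\langle\cdot\rangle$ is an average over $\mathcal U$ with weights independent of $X$. Expand $\log\langle e^{\gamma X}\rangle$ in $\gamma$ with these weights held fixed. The first two orders have the same expectation before and after the replacement. On $[0,1]$, the third derivative is at most $8\langle|X|^3e^{|X|}\rangle\langle e^{|X|}\rangle$ in size, and this has expectation at most $Cr$ in both cases. The total error is at most
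\[
C\big(nr\gamma^2+\gamma^{-1}\log|\mathcal U|\big)=O(r^{1/3}S).
\]

\emph{Identification of the field.} On group $c$, the pre-activation of $f_{t,z}$ divided by $\sqrt{\Delta_c}$ has the form $g+V$. Here $g$ is the standardised component along $\bm e(t)$, and $V$ is an independent Gaussian with $\E|V|^3=O(r^3)$. Changing $\bm u$ to $\bm u'$ changes $V$ by a centred Gaussian of variance $|\bm u-\bm u'|^2$. The two students therefore disagree with probability
\[
\E|\Phi(V)-\Phi(V')|=\frac{\E|V-V'|}{\sqrt{2\pi}}+O(r^3)=\frac{|\bm u-\bm u'|}\pi+O(r^3).
\]
It follows that $\E(X_i(\bm v)-X_i(\bm v'))^2=rs|\bm v-\bm v'|/\pi+O(r^2)$. By (T3), the expected Gaussian maximum equals $\sqrt{nrs/\pi}\;\E\max_{\mathcal U}\Lambda$, up to $O(\sqrt{nr^2d})=o(S)$. By Lemma~\ref{lem:gs} and Dudley's bound,
\[
\E\max_{\mathcal U}\Lambda=\sqrt d\,\Big[(27/2)^{1/4}+O\big(\sqrt{\eta\log(2/\eta)}\big)+o(1)\Big].
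\]
Use $\sqrt{nrd}=\chi S$, then let $n\to\infty$ and $\eta\to0$. \hfill$\square$

\subsection*{Location of the minimiser}

\emph{Localisation.} We have $\epsilon=\theta/2\pi+\mathcal E+\delta(\epsilon_+-\epsilon_-)/2$, and $\mathcal E(f_{\theta/2,0})=O(r^2)$ by Lemma~\ref{lem:valley}(b). Comparing $\hat f$ with $f_{\theta/2,0}$ gives
\[
n\mathcal E(\hat f)\le Z(\hat f)-Z(\theta/2,0)+O_P(S).
\]
By (T1), the right side is $O_P(\sqrt{nd}+S)=o_P(n)$. So Lemma~\ref{lem:valley}(a) applies with probability tending to one, and $\hat f=f_{\hat t,\hat z}$ with $|\hat z|=o_P(1)$. By (T1) with $V\le3$, the oscillation of $Z(\cdot,0)$ is $O_P(\sqrt n)$. Hence
\begin{equation}\label{eq:loc}
c_1n\big(\operatorname{dist}(\hat t,[0,\theta])+|\hat z|^2\big)\le Z(\hat t,\hat z)-Z(\hat t,0)+O_P(S).
\end{equation}
Apply Lemma~\ref{lem:modulus} with $\eta=R=2^j\le1/r$, followed by Markov's inequality. With probability at least $1-C2^{-J/2}$,
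\[
\sup_{t,\;|z|\le2^jr}|Z(t,z)-Z(t,0)|\le2^jS\qquad\text{for all such }j\ge J .
\]
On this event the right side of Eq.~\eqref{eq:loc} is at most $S\,(2^J+2|\hat z|/r+O_P(1))$. Therefore $|\hat z|=O_P(r)$ and $\operatorname{dist}(\hat t,[0,\theta])=o_P(1)$.

\emph{The Brownian term.} Put $B_n(t)=\sqrt{\pi/n}\,[Z(t,0)-Z(0,0)]$. By (T1), $B_n$ is asymptotically equicontinuous. First let $\delta=\mu=0$. Rotating the student from $t$ to $t'$, with $0\le t<t'\le\theta$, changes its prediction on a double wedge of probability $(t'-t)/\pi$ in either group. Samples of group $+$ in the wedge become correct, and samples of group $-$ become wrong. Disjoint intervals give disjoint wedges. Thus $B_n$ has the covariance of standard Brownian motion on $[0,\theta]$. For $\delta,\mu\to0$ the covariances have the same limit. The summands are bounded, so the central limit theorem gives $B_n\to B$ in law.

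\emph{The limit problem.} Consider a student with $|z|=O_P(r)$ and $t-\bar t=o_P(1)$. Up to a term common to all students,
\begin{equation}\label{eq:decomp}
-\frac{M(f_{t,z})}S=\lambda_1\frac{B_n(\bar t)}{\sqrt\pi}+\lambda_3\frac{\bar t}\pi+\frac{Z(t,z)-Z(t,0)}S-\frac{\mathcal E(f_{t,z})}{r^2}+o_P(1).
\end{equation}
Define
\[
\Gamma(t,s,m,b)=\lambda_1\frac{B(t)}{\sqrt\pi}+\lambda_3\frac t\pi+\kappa\lambda_2^{3/4}\sqrt s-Q(t,s,m,b).
\]
By tightness, any subsequence has a further one along which $(B_n,\hat t,|\hat{\bm u}|/r,\hat m/r,\hat b/r)$ converges in law to some $(B,T,s_*,m_*,b_*)$. By Skorokhod's representation we may take this convergence, and that of the error terms, to be almost sure.

Fix a rational point $(t,s,m,b)$ with $0<t<\theta$ and $s\geq0$. Compare $\hat f$ with the best student that has angle $t$, $|\bm u|=rs$ and last two parameters $(rm,rb)$. By Lemmas~\ref{lem:valley}(b) and~\ref{lem:gain}, the right side of Eq.~\eqref{eq:decomp} tends to $\Gamma(t,s,m,b)$ for this competitor. For $\hat f$, the same lemmas bound its upper limit by $\Gamma(T,s_*,m_*,b_*)$. Near-optimality of $\hat f$ and continuity therefore give
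\begin{equation}\label{eq:dom}
\Gamma(T,s_*,m_*,b_*)\ge\sup_{0<t<\theta}\ \max_{s,m,b}\Gamma(t,s,m,b).
\end{equation}

It remains to compute the inner maximum. Since $\cot t_++\cot t_-=1/h(t)$, the variable $s$ contributes
\[
\max_{s\ge0}\left[\kappa\lambda_2^{3/4}\sqrt s-\frac{s^2}{4\pi h}\right]=\frac34\lambda_2\kappa^{4/3}(\pi h)^{1/3}=\lambda_2G(t).
\]
As $(m,b)$ varies, $(\nu_+,\nu_-,m)$ covers the plane $\sqrt{\Delta_+}\,\nu_+-\sqrt{\Delta_-}\,\nu_--2m=L^*$, where $L^*=\lim L(t)/r$. By Cauchy--Schwarz,
\[
\min\Big[\frac{m^2}h+\sum_c\nu_c^2\cot t_c\Big]=\frac{L^{*2}}{4h+\sum_c\Delta_c\tan t_c}.
\]
Together with the last term of Eq.~\eqref{eq:Q}, this contributes $\lambda_4U(t)$. Both formulas also hold at the endpoints, where the variables with infinite coefficient must vanish. So $\max_{s,m,b}\Gamma=\Psi(t)$ on all of $[0,\theta]$.

Since $\Psi$ is continuous, Eq.~\eqref{eq:dom} shows that $T$ maximises it. Lemma~\ref{lem:valley}(b) gives the limits of $\epsilon_\pm$. Finally, a continuous Gaussian process on an interval with non-degenerate increments has almost surely a single maximiser \cite[Lemma 2.6]{kp}. This covers $\lambda_1>0$ and proves Analytical result~\ref{res:main}. \hfill$\square$

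\section{Exploration of the potential}\label{app:explore}

\paragraph*{Proof of Analytical result~\ref{res:arcsine}.}
Here $\lambda_3=\lambda_4=0$ and $\alpha^{-2/3}/n^{-1/2}=(d^4/n)^{1/6}$, which gives case 2. In case 1, $\Psi=G$ and $T=\theta/2$. In case 3, $T$ is the time at which Brownian motion attains its maximum on $[0,\theta]$, so $T/\theta$ follows L\'evy's arcsine law \cite{levy}. For the 80\% rule, the limit $DI=(\pi-\theta+T)/(\pi-T)$ is below $4/5$ exactly when $T<(5\theta-\pi)/9$. The other group is treated symmetrically. \hfill$\square$

\paragraph*{Proof of Analytical result~\ref{res:ssb}.}
Here $\lambda_1=\lambda_3=0$. Put $X=\sin^2(t-\theta/2)$, $X_0=\sin^2(\theta/2)<1/2$ and $P=\cos t_+\cos t_-=1-X_0-X$. In the mirror geometry,
\[
h=\frac{X_0-X}{\sin\theta},\qquad\sum_c\tan t_c=\frac{\sin\theta}P,\qquad L^2=\frac{4m_T^2X^2(1-X)}{(1-X_0)P^2},\qquad4(X_0-X)P=\sin^2\theta-4X(1-X).
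\]
Substitute these in Eq.~\eqref{eq:U} and set $x=X/X_0\in[0,1]$. This gives
\[
\mu^2\big[U(t)-U(\theta/2)\big]=U_1\frac{x(1-x)}{D(x)},\qquad G(t)=G_0(1-x)^{1/3},
\]
where
\[
D(x)=1-\frac{x(1-X_0x)}{(1+\Delta)(1-X_0)},\qquad U_1=\frac{m_T^2\tan^3(\theta/2)}{2\pi\Delta},\qquad G_0=\frac94\left(\frac{\tan(\theta/2)}{4\pi}\right)^{1/3}.
\]
Since $\tan^2(\theta/2)=(1-q_T)/(1+q_T)$, Eq.~\eqref{eq:ac} says that $\alpha_c=(G_0/3U_1)^{3/2}$. Maximising $\Psi$ is therefore the same as maximising
\[
\Psi_\ell(x)=3(1-x)^{1/3}+\ell^{2/3}\,\frac{x(1-x)}{D(x)},
\]
or just $x(1-x)/D(x)$ if $\ell=\infty$. The fair student corresponds to $x=0$.

If $\ell>1$, the derivative at $0$ is positive. The compact set of maximisers then excludes $0$, which proves the first claim.

If $\Delta\ge1/2$, then $D(x)\ge1-\frac23x(2-x)$. Hence $(1+x/3)D(x)\ge1-x+\frac29(x^2+x^3)$, and for $x>0$,
\[
\frac{x(1-x)}{D(x)}<x+\frac{x^2}3\le3-3(1-x)^{1/3}.
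\]
So $x=0$ is the only maximiser for $\ell\le1$. In particular, the maximisers tend to $0$ as $\ell\downarrow1$. Moreover,
\[
\Psi_\ell'(0)=\ell^{2/3}-1,\qquad\tfrac12\Psi_1''(0)=\frac1{(1+\Delta)(1-X_0)}-\frac43<0 .
\]
The maximiser is thus of order $\ell-1$, and the gap $|2T-\theta|/\pi$ is of order $\sqrt{\ell-1}$. \hfill$\square$

\paragraph*{Proof of Remark~\ref{rem:any}.}
The mirror acts on students by $(\bm w,b)\mapsto(\Pi\bm w,-b)$, so an invariant student has $b=0$. Disagreement between two rules without intercept is unchanged by $\bm x\mapsto-\bm x$, so it has the same probability in both groups. By the triangle inequality, any student with $b=0$ has $\epsilon_++\epsilon_-$ at least equal to the probability that the teachers disagree. Every $f_{t,0}$ with $t\in[0,\theta]$ attains this value.

For $0<t<\theta$, the label on the hyperplane $\bm e(t)\cdot\bm x=0$ is $c\,\sign(\bm e'(t)\cdot\bm x)$. Hence, at $f_{t,0}$,
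\[
\partial_b\epsilon=-\frac1{\sqrt\Delta}\,\varphi\Big(\frac{a(t)}{\sqrt\Delta}\Big)\left[2\Phi\Big(\frac{a'(t)}{\sqrt\Delta}\Big)-1\right],\qquad a'(t)=-m_T\frac{\sin(t-\theta/2)}{\cos(\theta/2)} .
\]
This is non-zero for $t\ne\theta/2$, so a small intercept lowers the error. \hfill$\square$

\paragraph*{Proof of Analytical result~\ref{res:val}.}
Use $\log(1+e^{-x})=\log(2\cosh(x/2))-x/2$. With $g$ standard Gaussian, the expectation of the objective~\eqref{eq:logit} is
\[
\frac12\,\E\log\Big(2\cosh\frac{\bm w\cdot\bm a+\sqrt\Delta\,|\bm w|\,g}2\Big)-\frac14\sqrt{\frac{2\Delta}\pi}\;\bm w\cdot(\omega_+\bm w_++\omega_-\bm w_-)+\frac\lambda2|\bm w|^2 .
\]
At fixed $|\bm w|$, the first term is smallest when $\bm w\perp\bm a$. The second is smallest along $\omega_+\bm w_++\omega_-\bm w_-$, which is parallel to $\bm e(t_j)$ and orthogonal to $\bm a$. So the minimiser $\bm w^*$ is a positive multiple of $\bm e(t_j)$, with norm independent of $d$.

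The gradient of the empirical objective at $\bm w^*$ has mean square $O(1/\alpha)$. By strong convexity, student $j$ lies within $O_P(\alpha^{-1/2})$ of $\bm w^*$, which gives its limiting errors. Eqs.~\eqref{eq:expand} and~\eqref{eq:angle}, with $I_c=O(\beta_c^2)$, then give $\mathcal E=O_P(1/\alpha)=o_P(N^{-1/2})$.

Condition on the training set and apply the central limit theorem, with the wedge covariances computed above. The validation advantages over student $0$, multiplied by $\sqrt{\pi/N}$, converge jointly to $B(t_j)-B(t_0)$. This is a random walk with independent, identically distributed, symmetric and continuous steps. By Sparre Andersen's theorem \cite[Ch.~XII.8]{feller}, the position of its maximum has the stated law. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{tm} S. Sarao Mannelli, F. Gerace, N. Rostamzadeh and L. Saglietti, Bias-inducing geometries: an exactly solvable data model with fairness implications, arXiv:2205.15935.
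\bibitem{jain} A. Jain, R. Nobahari, A. Baratin and S. Sarao Mannelli, Bias in motion: theoretical insights into the dynamics of bias in SGD training, NeurIPS (2024).
\bibitem{subra} A. Subramonian, S. J. Bell, L. Sagun and E. Dohmatob, An effective theory of bias amplification, ICLR (2025).
\bibitem{marx} C. Marx, F. Calmon and B. Ustun, Predictive multiplicity in classification, ICML (2020).
\bibitem{black} E. Black, M. Raghavan and S. Barocas, Model multiplicity: opportunities, concerns, and solutions, FAccT (2022).
\bibitem{cooper} A. F. Cooper et al., Arbitrariness and social prediction: the confounding role of variance in fair classification, arXiv:2301.11562.
\bibitem{feffer} M. Feffer, H. Heidari and Z. C. Lipton, Moral Machine or tyranny of the majority?, arXiv:2305.17319.
\bibitem{manski} C. F. Manski, Maximum score estimation of the stochastic utility model of choice, J. Econometrics \textbf{3}, 205 (1975).
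\bibitem{kp} J. Kim and D. Pollard, Cube root asymptotics, Ann. Statist. \textbf{18}, 191 (1990).
\bibitem{mbr} D. Mukherjee, M. Banerjee and Y. Ritov, Optimal linear discriminators for the discrete choice model in growing dimensions, arXiv:1903.10063.
\bibitem{mz} A. Montanari and K. Zhou, Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model, arXiv:2606.28573.
\bibitem{fs} Y. V. Fyodorov and H.-J. Sommers, Classical particle in a box with random potential: exploiting rotational symmetry of replicated Hamiltonian, Nucl. Phys. B \textbf{764}, 128 (2007).
\bibitem{klim} A. Klimovsky, High-dimensional Gaussian fields with isotropic increments seen through spin glasses, Electron. Commun. Probab. \textbf{17} (2012).
\bibitem{cs} W.-K. Chen and A. Sen, Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models, Commun. Math. Phys. \textbf{350}, 129 (2017).
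\bibitem{villain} J. Villain, R. Bidaux, J.-P. Carton and R. Conte, Order as an effect of disorder, J. Physique \textbf{41}, 1263 (1980).
\bibitem{gg} E. Gin\'e and A. Guillou, On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{37}, 503 (2001).
\bibitem{kr} T. Klein and E. Rio, Concentration around the mean for maxima of empirical processes, Ann. Probab. \textbf{33}, 1060 (2005).
\bibitem{sf} S. Chatterjee, An error bound in the Sudakov--Fernique inequality, arXiv:math/0510424; see also R. J. Adler and J. E. Taylor, \emph{Random Fields and Geometry} (Springer, 2007), Sec.~2.2.
\bibitem{inv} S. Chatterjee, A simple invariance theorem, arXiv:math/0508213.
\bibitem{levy} P. L\'evy, Sur certains processus stochastiques homog\`enes, Compositio Math. \textbf{7}, 283 (1939).
\bibitem{feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. (Wiley, 1971).
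\end{thebibliography}

\end{document}
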